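# Beyond Two Levels: A Sharp Moment Threshold for Location-Scale Noise Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far identifiability extends beyond the two-level location-scale model of Khan, Shimizu and Pham, in which hidden parents act on the noise first and observed parents act afterwards. We allow $L$ alternating levels and settle the two-variable question for smooth densities with polynomial tails of non-integer index. With two levels, causal direction is generically identifiable for every such index. With $L\ge3$ levels, it is generically identifiable if and only if moments of order $2\lfloor L/2\rfloor+1$ are finite. Below this threshold, every distribution in a nonempty *open* set is generated exactly by both directions. For three levels this already happens with finite variance and no confounding. If the number of levels is unbounded, nothing beyond Markov equivalence is identifiable, for any number of variables.

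## 1 Introduction

Conditional independences determine a causal DAG only up to Markov equivalence [2]. Unrestricted structural equations do no better, since every distribution of $(x,y)$ has such an equation in each direction [3].

Restrictions on the mechanism can break this tie. Examples include additive noise [3, 4], post-nonlinear models [5], and location-scale noise models (LSNMs) [6, 7, 8]. Each class contains reversible distributions, but these are exceptional because they must solve a differential equation. Xi et al. [9] derive such an equation for general mechanisms that are bijective in a scalar noise.

For hidden variables, the nonlinear theory began with additive noise [10, 11, 12]. Khan, Shimizu and Pham [1] extended it to the two-level model LSNM-UV,
$$v=f(K)+g(K)\,\eta,\qquad \eta=f^1(Q)+g^1(Q)\,\epsilon,$$
where $K$ and $Q$ are the observed and hidden parents of $v$. Their main theorem identifies bow-free acyclic directed mixed graphs (ADMGs) under a residual faithfulness assumption.

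This model fixes the order in which parents act. If each parent contributes a shift and a rescaling, nothing requires the hidden ones to come first. Even $v=f(K)+g(K)\eta+a(Q)$, in which one hidden effect escapes the rescaling, has three levels. It is therefore natural to ask how many levels an identifiability theorem can accommodate.

We show that the answer is set by the number of finite moments. A multi-level mechanism is a random-coefficient regression, so its conditional distributions are projections of a single measure. Each finite moment constrains these projections, and each free function of the observed parents absorbs one constraint. With polynomial tails, there are locally no other constraints. Our contributions are:

- **Three levels.** We give an explicit finite-variance density whose entire neighborhood is generated in both directions by three-level models (Proposition 1).
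- **Sharp threshold.** For every $L\ge3$, generic identifiability requires exactly $2\lfloor L/2\rfloor+1$ finite moments (Theorem 1).
- **Unbounded depth.** Every density in our class that is Markov to a DAG is generated on that DAG with finitely many levels (Theorem 2).

To our knowledge, the open-set failure and the threshold are new. The link between random coefficients and the Radon transform is classical [13, 14], although there the regressors are known and the aim is estimation. The moment constraints are the Helgason–Ludwig conditions [15]. Solmon [16] related finitely many of them to polynomial decay for Schwartz data, and Lemma 3 is a version of this for heavy-tailed data. Our genericity proof uses the mixture interpolation of Boeken, Forré and Mooij [17]. The case $L=2$ is essentially known [6, 7, 9] and is included for comparison.

## 2 Preliminaries

### 2.1 Densities with polynomial tails

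Fix a non-integer $\alpha>0$ and put $n=\lfloor\alpha\rfloor$. Write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $I=[-1,1]$. Let $S(y)\propto\langle y\rangle^{-\alpha-1}$ be the Student density, let $S_\sigma(y)=S(y/\sigma)/\sigma$, and let $W\sim S$.

Set $t(x)=x/\sqrt{2+x^2}$, applied coordinatewise. A function on $\mathbb R^m$ is *regular* if it is a $C^\infty$ function of $t(x)$ on the closed cube $I^m$. We identify it with that function, and positivity always refers to the closed cube.

**Definition 2.1 (Tail class).** $\mathcal P_\alpha$ is the set of probability densities $p=h\prod_iS(x_i)$ with $h$ regular and positive. It carries the topology of $C^\infty$ convergence of $h$ on the cube.

The finite integer moments of such a density are those of order at most $n$. Any smooth, compactly supported perturbation with integral zero is allowed once it is scaled down.

### 2.2 Kernels and projections

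Let $\mathcal E^\beta$ be the space of smooth functions $e(t,y)$ on $I^m\times\mathbb R$ for which all the seminorms
$$\|e\|_N=\max_{|i|+j\le N}\ \sup_{t,y}\ \langle y\rangle^{j-\beta}\,|\partial_t^i\partial_y^je(t,y)|$$
are finite. Put $\mathcal E=\mathcal E^{-\alpha-1}$. A *kernel* is a $k\in\mathcal E$ such that every $k(t,\cdot)$ is a probability density.

For $p\in\mathcal P_\alpha$, the conditional density of one coordinate $y$ given $m$ others is $S(y)$ times a positive regular function. It is therefore a kernel, and it depends continuously on $p$.

The *projection* of an integrable function $\rho$ on $\mathbb R^{m+1}$ along $v\ne0$ is the density of the image of $\rho\,dz$ under $z\mapsto v\cdot z$. The spherical Student density $\Sigma(z)\propto\langle z\rangle^{-\alpha-m-1}$ has projection $S_{|v|}$.

**Definition 2.2 (Fan).** A *fan* is a smooth map $v=(v_0,\dots,v_m):I^m\to\mathbb R^{m+1}$ such that $v_0>0$ and $v_i/v_0=\tau_i(t_i)$ with $\tau_i'>0$ for each $i\ge1$.

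All limits below are along sequences, whose index we usually suppress.

## 3 The Causal Model

An *$L$-level mechanism*, $L\ge2$, has the form
$$v=T^L\circ\cdots\circ T^1(\epsilon),\qquad T^l(z)=f^l+g^l z,\quad g^l>0. \tag{1}$$
For odd $l$, the functions $f^l,g^l$ are measurable functions of the hidden parents $Q$. For even $l$, they are regular functions of the observed parents $K$. Thus $L=2$ is the form studied in [1], with levels numbered from the inside. Any level may be the identity.

Each observed variable will have at most one hidden parent $u$, which is a root with no other child. The projected ADMG therefore has no bidirected edges and is bow-free. Hidden variables and noises are mutually independent. Their laws are unrestricted, and point masses are allowed.

Let $\mathcal M_L^{\to}$ be the set of bivariate $p\in\mathcal P_\alpha$, with $x$ and $y$ dependent, that are generated by an $L$-level model on $x\to y$. Define $\mathcal M_L^{\leftarrow}$ by exchanging $x$ and $y$.

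**Definition 3.1 (Generic identifiability).** The direction is *generically identifiable* with $L$ levels if $\mathcal M_L^{\to}\cap\mathcal M_L^{\leftarrow}$ is nowhere dense in $\mathcal M_L^{\to}$.

## 4 Identifiability result

Throughout, $d=2\lfloor L/2\rfloor$ is the number of functions of the observed parents in (1). Full proofs are in Appendix A.

**Lemma 1 (Random-coefficient form).** *A conditional law is generated with $L$ levels if and only if it is the law of*
$$\xi_0+\sum_{j=1}^d\phi_j(K)\,\xi_j, \tag{2}$$
*where $\xi$ is independent of $K$, the $\phi_j$ are regular, $\phi_j>0$ for even $j$, $\xi_j>0$ for odd $j$, and $(\xi_0,\xi_1)=(0,1)$ if $L$ is even.*

With two levels only one coefficient is random, and a residual recovers it. With more levels we work with moments instead.

**Lemma 2 (Moment constraint).** *There is a $D=D(d)$ with the following property. If the conditional laws (2) have $d+1$ finite moments, then their moment vectors $(\mu_1(K),\dots,\mu_{d+1}(K))$ all lie in the zero set of one nonzero polynomial of degree at most $D$.*

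**Example 1.** Let $y=f(x)+g(x)\eta+a(u)$. The conditional variance is a quadratic in $g(x)$, and the third central moment is a cubic in $g(x)$. This pair traces an algebraic curve as $x$ varies. If the third moment does not exist, the constraint is lost.

The next lemma shows that nothing replaces it. Small errors that leave the finite moments unchanged can be absorbed into the law of $\xi$.

**Lemma 3 (Absorption).** *Let fans $v$ converge in $C^\infty$ to a fan. Let $e\to0$ in $\mathcal E$, with $\int y^je(t,y)\,dy=0$ for all $t$ and $0\le j\le n$. Then there are continuous functions $\rho$ with $\sup|\rho|/\Sigma\to0$ whose projection along $v(t)$ is $e(t,\cdot)$ for every $t$.*

*Proof sketch.* The projections prescribe the Fourier transform of $\rho$ on a cone. The moment conditions make it vanish to order $\alpha$ at the origin, which gives $\rho$ the decay of $\Sigma$. ∎

**Proposition 1 (Three levels).** *Let $\alpha<3$ and*
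$$p_0(x,y)\propto\bigl(1+x^2+y^2+\tfrac12x^2y^2\bigr)^{-(\alpha+1)/2}.$$
*Every density in some neighborhood of $p_0$ in $\mathcal P_\alpha$ is generated by a model*
$$y=f(x)+g(x)\bigl(f^1(u)+g^1(u)\,\epsilon\bigr)+a(u),$$
*and also by a model of the same form with $x$ and $y$ exchanged.*

The density $p_0$ belongs to a known family with Student conditionals [18]. With two levels it is one of the exceptional reversible cases. Adding the single term $a(u)$, with the same hidden parent acting a second time, makes all its neighbors reversible too.

The general answer is as follows.

**Theorem 1 (Moment threshold).**

1. *If $L\ge3$ and $\alpha<2\lfloor L/2\rfloor+1$, then $\mathcal M_L^{\to}\cap\mathcal M_L^{\leftarrow}$ contains a nonempty open subset of $\mathcal P_\alpha$. In both directions, the effect's noise can be taken uniform and the model faithful to its DAG, including the hidden parent.*
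2. *If $L=2$ or $\alpha>2\lfloor L/2\rfloor+1$, then the direction is generically identifiable.*

*Proof sketch.* For part 1, we match $n$ moments with $n$ functions and remove the remaining error by Lemma 3. That lemma needs a rotating projection direction, which would cost one more function. We avoid the cost by making the rotation match one of the moments. For part 2, we perturb the forward model until the backward moments violate Lemma 2. The case $L=2$ uses a differential constraint instead. ∎

On the open set in part 1, any rule that orients the edge is wrong with probability at least $1/2$ under one of the two models, at every sample size. No extra assumption that holds on a dense open subset of each model class can repair this.

**Example 2.** Three levels need three moments, four or five levels need five, and six or seven levels need seven. At tail index $4.5$, the direction is generically identifiable with three levels but not with four.

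**Theorem 2 (Unbounded depth).** *Let $p\in\mathcal P_\alpha$ be a density on any number of variables, and let $G$ be any DAG to which $p$ is Markov. Then $p$ is generated exactly by an $L$-level model on $G$ for some finite $L$.*

*Proof sketch.* Approximate each conditional quantile map by a polynomial in $t$. A small Student mixture component absorbs the approximation error exactly. ∎

In particular, every $p\in\mathcal P_\alpha$ is generated in every causal order.

## 5 Conclusion

The two-level form of [1] is the largest model in the hierarchy (1) that identifies causal direction without a moment assumption. Each deeper model needs one more finite moment than it has functions of the cause. With fewer moments it fails on an open set, even on a bow-free graph with two observed variables.

Three limitations remain. Integer tail indices are not treated. Openness refers to the smooth topology of $\mathcal P_\alpha$, which fixes the tail index, and not to total variation. The positive half of Theorem 1 is proved only for two observed variables without confounding.

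## A Technical appendix: theoretical proofs

**Notation.** Let $\mathcal D$ be the convex set of $T\in\mathcal E^1$ with $\inf\partial_yT>0$. Locally uniformly in $T\in\mathcal D$, we have $\langle T(t,y)\rangle\asymp\langle y\rangle$. We repeatedly use the following fact.

**(C)** The map $(e,T)\mapsto e(t,T(t,y))$ is continuous from $\mathcal E^\beta\times\mathcal D$ to $\mathcal E^\beta$.

Indeed, $\partial_t^i\partial_y^j$ of the composite is a sum of terms $(\partial_t^{i_0}\partial_y^le)(t,T)\prod_{q=1}^l\partial_t^{i_q}\partial_y^{j_q}T$ with $\sum_q j_q=j$. Each term is $O(\langle y\rangle^{\beta-j})$. The mean value theorem gives the corresponding bound for differences. The $N$-th seminorm of the composite involves only derivatives of $T$ up to order $N$.

In particular, (C) covers shifts and rescalings of $y$ by smooth functions of $t$.

### A.1 Proof of Lemma 1

Put $s=d/2$ and $\eta=T^1(\epsilon)$. Write (1) from the outside as
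$$A_0+B_0\Bigl(F_1+G_1\bigl(A_1+B_1(\cdots(F_s+G_s\eta))\bigr)\Bigr).$$
Here $A_i,B_i$ depend on $Q$ and $F_i,G_i$ depend on $K$. For even $L$ we have $(A_0,B_0)=(0,1)$. Setting $A_s=\eta$ and expanding gives (2), with $\xi_0=A_0$ and
$$\phi_{2i-1}=G_1\cdots G_{i-1}F_i,\qquad\phi_{2i}=G_1\cdots G_i,\qquad\xi_{2i-1}=B_0\cdots B_{i-1},\qquad\xi_{2i}=\xi_{2i-1}A_i.$$

Conversely, the sign conditions allow these equations to be solved for $F_i,G_i,A_i,B_i$ by division. Encode $\xi$ in one real variable $u$ by a Borel isomorphism, and take $\epsilon=0$. ∎

The following consequence is convenient.

**Lemma 4 (Counting levels).** *Let $\ell,v_0,v_1,\psi_j$ be regular with $v_0>0$. Let the random coefficients below be jointly independent of $K$.*

(a) *If $v_0$ is constant, then $\ell+v_0Z_0+v_1Z_1$ is generated with three levels and $g^3=1$.*

(b) *If $\iota_j\in\{0,1\}$, then $\ell+v_0Z_0+v_1Z_1+\sum_{j=1}^s\psi_j\iota_j$ is generated with $L$ levels whenever $d\ge s+3$.*

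(c) *Any sum $\sum_{j=1}^s\psi_j\zeta_j$ is generated with $2s+1$ levels.*

*Proof.* Take a constant $C$ large enough that the shifted functions below are positive. We list the pairs $(\phi_j,\xi_j)$ in order.

(a) Use $\xi_0=v_0(Z_0-CZ_1)$ and the pairs $(\ell,1)$ and $(v_1+Cv_0,Z_1)$.

(b) Use $\xi_0=0$ and begin with
$$\Bigl(\ell-\sum_j(\psi_j+Cv_0),\ 1\Bigr),\qquad\Bigl(v_0,\ Z_0-CZ_1-C\sum_j\iota_j\Bigr).$$
Continue with the $s$ pairs $(\psi_j+Cv_0,\,1+\iota_j)$. Insert $(0,1)$ if $s$ is even, and end with $(v_1+Cv_0,Z_1)$. The number of pairs is the least even integer that is at least $s+3$, and by Lemma 1 that many levels suffice.

(c) Use $\xi_0=-C\sum_j\zeta_j$, and alternate $(0,1)$ with $(\psi_j+C,\zeta_j)$. ∎

### A.2 Proof of Lemma 2

Replace $\xi$ by its orthogonal projection onto the span of the vectors $(1,\phi_1(K),\dots,\phi_d(K))$. This leaves (2) unchanged. The new $\xi$ has $d+1$ finite moments by Minkowski's inequality. Hence $\mu_i$ is a polynomial of degree at most $i$ in $\phi_1,\dots,\phi_d$.

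There are $\binom{D+d+1}{d+1}$ monomials of degree at most $D$ in $\mu_1,\dots,\mu_{d+1}$. Each is a polynomial of degree at most $(d+1)D$ in $d$ variables, and these form a space of dimension $O(D^d)$. For large $D$ the monomials are therefore linearly dependent. ∎

### A.3 Proof of Lemma 3

Put $M=n+m+2$, so that $M>\alpha+m+1$. Constants are uniform along the sequence.

**Step 1: Reduction to $v=(1,\tau)$.** Replace $e(t,y)$ by $v_0e(t,v_0y)$, and use $\tau=(\tau_i(t_i))_i$ as the parameter. It ranges over boxes that converge to a nondegenerate box.

Extend $e$ in $\tau$ by higher-order reflection [19], followed by a cutoff. This operation is linear, acts only on $\tau$, and is bounded on $C^N$ for $N\le2M$. It therefore preserves the vanishing moments. We may now assume that $e$ is defined for all $\tau\in\mathbb R^m$, vanishes for $\tau$ outside a fixed cube, and satisfies $\varepsilon:=\|e\|_{2M}\to0$.

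**Step 2: The transform in $y$.** Let $\hat e(\tau,s)=\int\exp(\mathrm isy)\,e(\tau,y)\,dy$. Since the moments vanish, we may subtract the degree-$n$ Taylor polynomial of the exponential. This gives
$$|\hat e|\le C\|e\|_0\int\min(|sy|^n,|sy|^{n+1})\,|y|^{-\alpha-1}dy=C'\|e\|_0\,|s|^\alpha .$$
The integral converges because $n<\alpha<n+1$. Integration by parts also gives $|\hat e|\le C\|e\|_M|s|^{-M}$.

The operator $s\partial_s$ corresponds to $e\mapsto-\partial_y(ye)$. This map and $\partial_\tau$ preserve both the decay and the vanishing moments. Hence
$$|\partial_\tau^i(s\partial_s)^j\hat e|\le C\varepsilon\min(|s|^\alpha,|s|^{-M}),\qquad|i|+j\le M. \tag{3}$$

**Step 3: Construction.** For $\omega=(\omega_0,\omega')\in\mathbb R^{m+1}$, set $F(\omega)=\hat e(\omega'/\omega_0,\omega_0)$, with $F=0$ when $\omega_0=0$. Then $F$ is supported in a cone on which $|\omega_0|\asymp|\omega|$.

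In the coordinates $(\tau,s)$ we have $\partial_{\omega_0}=s^{-1}(s\partial_s-\tau\cdot\nabla_\tau)$ and $\nabla_{\omega'}=s^{-1}\nabla_\tau$. So (3) gives, for $\omega\ne0$ and $|\gamma|\le M$,
$$|\partial^\gamma F(\omega)|\le C\varepsilon\,|\omega|^{-|\gamma|}\min(|\omega|^\alpha,|\omega|^{-M}).$$
Thus $F$ is continuous and integrable. Its inverse Fourier transform $\rho$ is continuous, and it is real because $F(-\omega)=\overline{F(\omega)}$.

**Step 4: Decay.** Split $F$ by a smooth dyadic partition of unity into pieces supported on $|\omega|\asymp2^j$. Integrating each piece by parts up to $M$ times gives
$$|\rho(z)|\le C\varepsilon\sum_{j\in\mathbb Z}\frac{2^{j(m+1)}\min(2^{j\alpha},2^{-jM})}{(1+2^j|z|)^{M}}.$$
The terms with $j\ge0$ sum to $O(\langle z\rangle^{-M})$. Split the others at $2^j=1/\langle z\rangle$. Each part is bounded by a geometric series with sum $O(\langle z\rangle^{-\alpha-m-1})$. Hence $|\rho|\le C\varepsilon\Sigma$.

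In particular, $\rho$ is integrable and has transform $F$. Its projection along $(1,\tau)$ has transform $F(s,s\tau)=\hat e(\tau,s)$, so that projection is $e(\tau,\cdot)$. ∎

### A.4 Proof of Proposition 1

We have
$$\frac{1+x^2+y^2+x^2y^2/2}{(1+x^2)(1+y^2)}=1-\frac12\cdot\frac{x^2}{1+x^2}\cdot\frac{y^2}{1+y^2},\qquad\frac{x^2}{1+x^2}=\frac{2t^2}{1+t^2},$$
where $t=t(x)$. So $p_0\in\mathcal P_\alpha$. Since $(1+x^2)/(1+x^2/2)=1+t^2$, the conditional density of $y$ given $x$ under $p_0$ is $S_{\langle t\rangle}$.

Let $p\to p_0$, with conditional kernels $k$. Let $\ell(t)$ be the conditional mean if $n\ge1$, and let $\ell=0$ otherwise. Then $\ell\to0$ in $C^\infty$. If $n\le1$, put $v=(1,t)$.

If $n=2$, put $V(t)=\operatorname{Var}(y\mid t)/\mathbb EW^2$, so that $V\to1+t^2$ in $C^\infty$. Eventually $V$ is strictly convex, with an interior minimizer $t_*\to0$. Taylor's formula gives
$$V(t)=V(t_*)+(t-t_*)^2R(t),\qquad R(t)=\int_0^1(1-s)\,V''\bigl(t_*+s(t-t_*)\bigr)\,ds,$$
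and $R\to1$ in $C^\infty$. Put $v=\bigl(\sqrt{V(t_*)},\,(t-t_*)\sqrt{R(t)}\bigr)$, so that $|v|^2=V$.

In every case $v_0$ is constant and $v\to(1,t)$, so $v$ is eventually a fan. The error
$$e(t,y)=k(t,y+\ell(t))-S_{|v(t)|}(y)$$
has vanishing moments up to order $n$, and it tends to zero by (C).

With $\rho$ from Lemma 3, the function $\Sigma+\rho$ is eventually a positive continuous probability density. If $Z$ has this density, then $\ell(t)+v(t)\cdot Z$ has density $k(t,\cdot)$ for every $t$. Lemma 4(a) gives the required model.

The sequence was arbitrary, so this holds on a neighborhood of $p_0$. Since $p_0$ is symmetric, it also holds on a neighborhood with $x$ and $y$ exchanged. ∎

### A.5 Matching higher moments

Let $r=\max(n-2,0)$ and $w(\tau)=(1,\tau)/\langle\tau\rangle$ for $\tau\in I^m$. For a kernel $k$, let $\Delta(t)\in\mathbb R^n$ be its first $n$ moments minus those of $S$.

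**Lemma 5 (Representation near independence).** *There is a smooth map $\Theta(\tau,\Delta)=(\ell,\sigma,\psi_1,\dots,\psi_r)$, defined for $\tau\in I^m$ and small $\Delta$, with $\Theta(\tau,0)=(0,1,0)$ and the following property. Let kernels $k$ converge to $S$ in $\mathcal E$. Let $\tau:I^m\to I^m$ be maps such that $(1,\tau)$ are fans converging to a fan. Then eventually $k(t,\cdot)$ is, for every $t$, the density of*
$$\ell+\sigma\,w(\tau)\cdot Z+\sum_{j=1}^r\psi_j\mathbf 1\{J=j\} \tag{4}$$
*with $\tau=\tau(t)$ and $(\ell,\sigma,\psi)=\Theta(\tau(t),\Delta(t))$. The law of $(J,Z)$ does not depend on $t$, and $Z$ has a continuous density given $J\in\{0,\dots,r\}$.*

*Proof.* **Step 1: A parametric family.** Let $z_j=(aj,0,\dots,0)$, with $a>0$ chosen in Step 2. Then choose $\kappa>0$ such that $\kappa\sum_{j=1}^r\Sigma(\cdot-z_j)\le\Sigma/2$. Give $(J,Z)$ the density $\kappa\Sigma(z-z_j)$ on $J=j\ge1$, and put the remainder of $\Sigma$ on $J=0$.

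For $\theta=(\ell,\sigma,\psi)$ and $c_j=aj/\langle\tau\rangle$, the density $q_{\tau,\theta}$ of (4) satisfies
$$q_{\tau,\theta}(y+\ell)=S_\sigma(y)+\kappa\sum_j\bigl[S_\sigma(y-\sigma c_j-\psi_j)-S_\sigma(y-\sigma c_j)\bigr].$$
It equals $S$ at $\theta^0=(0,1,0)$. For a polynomial $R$ of degree at most $n$, the derivatives of $\int Rq_{\tau,\theta}$ at $\theta^0$ are
$$\partial_\ell:\ \mathbb ER'(W),\qquad\partial_\sigma:\ \mathbb E[WR'(W)],\qquad\partial_{\psi_j}:\ \kappa\,\mathbb ER'(W+c_j). \tag{5}$$

**Step 2: Matching moments.** If $n\le1$, take $\sigma=1$, with $\ell=\Delta_1$ when $n=1$ and $\ell=0$ when $n=0$.

Let $n\ge2$, and suppose that the Jacobian of the first $n$ moments at $\theta^0$ is singular. Then all the quantities in (5) vanish for some nonconstant $R$. Put $\Pi(c)=\mathbb ER'(W+c)$. The map $R'\mapsto\Pi$ is a unitriangular linear bijection on polynomials of degree at most $n-1$.

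Since $\Pi$ vanishes at the $n-1$ points $0,c_1,\dots,c_r$, we may rescale $R$ so that $\Pi(c)=c\prod_j(1-c/c_j)$. As $a\to\infty$, the coefficients of this polynomial tend to those of $c$, uniformly in $\tau$. Hence $R'(y)\to y$ coefficientwise, and $\mathbb E[WR'(W)]\to\mathbb EW^2>0$. This is a contradiction for large $a$, whatever the value of $\kappa$.

Fix such an $a$. The implicit function theorem and compactness of $I^m$ give a smooth $\Theta$ for which the moments of $q_{\tau,\Theta(\tau,\Delta)}$ exceed those of $S$ by $\Delta$.

**Step 3: Removing the error.** We have $\Delta\to0$ in $C^\infty$, so $\theta(t)=\Theta(\tau(t),\Delta(t))\to\theta^0$. The error
$$e(t,y)=k(t,y+\ell(t))-q_{\tau(t),\theta(t)}(y+\ell(t))$$
has vanishing moments up to order $n$, and it tends to zero by (C).

Apply Lemma 3 with $v=\sigma w(\tau)$. Eventually $|\rho|<\Sigma/2$, and $\int\rho=0$. We may therefore add $\rho$ to the density on $J=0$. This changes the density of (4) from $q$ to $k$. ∎

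### A.6 Proof of Theorem 1, part 1

For $n\le2$, use Proposition 1. Now let $3\le n\le d$ and $m=1$. Lemma 4(b) accommodates $n-3$ indicators, whereas (4) has $n-2$. We remove one of them.

**Step 1: The base density.** Choose an odd regular function $b$ with $db/dt>0$ on $I$ and
$$\mathbb E[W^3b(W)]\ne3\,\mathbb E[W^2]\,\mathbb E[Wb(W)]. \tag{6}$$
If $b=t$ fails (6), adding a suitable small odd bump function repairs it.

For small $\delta>0$ put
$$p_\delta(x,y)=S(x)S(y)\bigl(1+\delta\,b(x)b(y)\bigr).$$
Its conditional kernel has $\Delta=\delta\,b\,\Delta^*$, where $\Delta^*_i=\mathbb E[W^ib(W)]$.

Let $\lambda_j(\tau)$ be the derivative of $\psi_j(\tau,\delta\Delta^*)$ at $\delta=0$. Suppose that every $\lambda_j(0)$ were zero. Differentiating the moment equations and using (5) would give
$$\Delta_i^*=i\,\dot\ell\,\mathbb EW^{i-1}+i\,\dot\sigma\,\mathbb EW^i$$
for some constants $\dot\ell,\dot\sigma$. The cases $i=1$ and $i=3$ contradict (6). So we may fix $j_*$ such that $\lambda=\lambda_{j_*}$ satisfies $\lambda(0)\ne0$.

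**Step 2: Tying one function to the direction.** On a small interval around $0$, the function $\tau/(\langle\tau\rangle\lambda(\tau))$ is smooth and has nonzero derivative. Choose a constant $c_*$ so that
$$\chi(\tau)=\frac{c_*\tau}{\langle\tau\rangle\lambda(\tau)}$$
is increasing there and has $b(I)$ in the interior of its range. Define
$$\Gamma(\tau,\delta,\Lambda)=\delta^{-1}\psi_{j_*}(\tau,\delta\Lambda)-c_*\,\sigma(\tau,\delta\Lambda)\,\tau/\langle\tau\rangle .$$
Since $\psi_{j_*}(\tau,0)=0$, this extends smoothly to $\delta=0$, where
$$\Gamma(\tau,0,s\Delta^*)=\lambda(\tau)\bigl(s-\chi(\tau)\bigr).$$
For $s\in b(I)$, the zero $\tau=\chi^{-1}(s)$ is simple. By the implicit function theorem, it extends to a smooth solution $\tau=\mathcal T(\delta,\Lambda)$ of $\Gamma=0$ near the compact segment $\{(0,s\Delta^*):s\in b(I)\}$.

**Step 3: An interior point.** Suppose that no $p_\delta$ is interior to $\mathcal M_L^\to$. Then there are $\delta_\nu\to0$ and dependent densities $p^{(\nu)}\notin\mathcal M_L^\to$ whose factors $h$ lie within $\delta_\nu^2$ of that of $p_{\delta_\nu}$ in $C^\nu$.

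Their kernels satisfy $k\to S$ in $\mathcal E$ and $\Delta/\delta\to b\Delta^*$ in $C^\infty$. Hence $\tau(t)=\mathcal T(\delta,\Delta(t)/\delta)$ converges to $\chi^{-1}\circ b$, which has positive derivative. Lemma 5 therefore applies.

With $v=\sigma w(\tau)$, the equation $\Gamma=0$ says that $\psi_{j_*}=\delta c_*v_1$. So (4) becomes
$$\ell+v_0Z_0+v_1\bigl(Z_1+\delta c_*\mathbf 1\{J=j_*\}\bigr)+\sum_{j\ne j_*}\psi_j\mathbf 1\{J=j\}.$$
Lemma 4(b) with $s=n-3$ gives $p^{(\nu)}\in\mathcal M_L^\to$ eventually, a contradiction.

Thus some $p_\delta$ is interior to $\mathcal M_L^\to$. Being symmetric, it is also interior to $\mathcal M_L^\leftarrow$.

**Step 4: Uniform noise and faithfulness.** This step also covers $n\le2$, with $J$ constant. Given $J$, all coefficients in Lemma 4(a) or (b) are constant except for two, one of which is the last. These two are an invertible affine image of $Z$, so they have a continuous density.

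A continuous density on $\mathbb R^2$ is a countable mixture of uniform densities on dyadic squares. To see this, take its infimum on each square of side $2^{-j}$ and telescope over $j$. Let $u$ encode $J$, the square, and the first of the two coefficients. The last coefficient is then an increasing affine function of an independent uniform $\epsilon$. It enters the inversion in A.1 only through $\eta$, which thus has the form $f^1(u)+g^1(u)\epsilon$.

Choose $C$ in Lemma 4 so that $v_1+Cv_0$ is nonconstant, which excludes at most one value. Given $(x,u)$, the variable $y$ is uniform on an interval whose length varies with $x$. We check faithfulness to $x\to y\leftarrow u$.

- The variables $x$ and $y$ are dependent. They remain dependent given $u$, because $x\perp u$.
- The variable $y$ is bounded given $u$, but unbounded marginally and given $x$. So $u$ and $y$ are dependent, both marginally and given $x$.
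- If $x\perp u\mid y$, then $p(x\mid y)>0$ would make the support of $(x,y)$ given $u$ a product set. The varying interval length rules this out. ∎

### A.7 Proof of Theorem 1, part 2

In each case we give continuous functionals of $p$ that vanish on $\mathcal M_L^\leftarrow$. It then suffices to approximate every $p\in\mathcal M_L^\to$ by members of $\mathcal M_L^\to$ at which one of them is nonzero.

**Case 1: $\alpha>d+1$.** Let $\mu_p(y)=(\mathbb E[x^i\mid y])_{1\le i\le d+1}$ and $N=\binom{D+d+1}{d+1}$. For points $y_1,\dots,y_N$, consider
$$\det\bigl(\mu_p(y_q)^\gamma\bigr)_{1\le q\le N,\ |\gamma|\le D}. \tag{7}$$
These functionals are continuous in $p$, and they vanish on $\mathcal M_L^\leftarrow$ by Lemma 2.

*Step 1: A second mechanism with the same functions.* Let $p=p_x\,k\in\mathcal M_L^\to$ have the form (2). Since $x$ and $y$ are dependent, $\phi$ is nonconstant. So there are constants $c_j>0$ for which the pair
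$$F=\phi_1+\sum_{1<j<d}c_j\phi_j,\qquad G=\phi_d$$
is nonconstant.

Let $\zeta$ have a smooth compactly supported density $\varphi$. The vector $(0,1,c_2,\dots,c_{d-1},\zeta)$ satisfies the conditions of Lemma 1. It produces the kernel
$$\tilde k(x,y)=\frac1{G(x)}\,\varphi\!\left(\frac{y-F(x)}{G(x)}\right).$$

*Step 2: Making (7) nonzero.* By continuity, there are points $x_0,\dots,x_{d+1}$ with distinct values of $(F,G)$. Choose $y_1,\dots,y_N$ outside finitely many hyperplanes, so that all the numbers $(y_q-F(x_i))/G(x_i)$ are distinct. Up to a common factor, $\varphi$ can take any positive values at these numbers.

If $x$ is uniform on $\{x_i\}$, its posterior weights at $y_1,\dots,y_N$ can therefore be any positive probability vectors. The posterior moment vectors can then be any $N$ points in the interior of the simplex with vertices $(x_i,x_i^2,\dots,x_i^{d+1})$. This simplex is full-dimensional by Vandermonde's determinant.

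Monomials are linearly independent on open sets, so we can choose $\varphi$ to make (7) nonzero. It remains nonzero when the atoms are replaced by narrow bumps, which gives a smooth compactly supported density $\tilde p_x$.

*Step 3: Interpolation.* Put
$$p_s=\bigl((1-s)p_x+s\tilde p_x\bigr)\bigl((1-s)k+s\tilde k\bigr).$$
For small $s\ge0$, mixing the two laws of $\xi$ shows that $p_s\in\mathcal M_L^\to$. Moreover, $p_s\to p$ as $s\to0$. The determinant (7) is a rational function of $s$ that is nonzero at $s=1$. It is therefore nonzero for all sufficiently small $s>0$.

**Case 2: $L=2$.** Let $H(x\mid y)$ be the conditional distribution function, and put $V=\partial_yH/\partial_xH$. Up to sign, this is the backward velocity of [9]. On $\mathcal M_2^\leftarrow$, $H$ is a function of $(x-f(y))/g(y)$, so $V$ is affine in $x$. Hence the continuous functionals
$$V(x_0-1,y_0)-2V(x_0,y_0)+V(x_0+1,y_0) \tag{8}$$
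vanish there.

Let $p\in\mathcal M_2^\to$. By dependence, $V(x_0,y_0)\ne0$ at some point. If (8) is nonzero there, we are done. Otherwise put $p_s\propto(1+s\beta(x))\,p$, where $0\le\beta\le1$ is a smooth bump with $\beta(x_0)=1$. Only the law of the cause changes, so $p_s\in\mathcal M_2^\to$.

Take $s=1$ and shrink the support of $\beta$. At all three points, $\partial_yH$ converges to its original value by dominated convergence. The same holds for $\partial_xH$ at $x_0\pm1$, whereas at $x_0$ it converges to twice its original value. So (8) tends to $V(x_0,y_0)\ne0$.

Fix a sufficiently narrow bump. Then (8) is a nonzero rational function of $s$, so it is nonzero for all sufficiently small $s>0$. ∎

### A.8 Proof of Theorem 2

Roots need only one level. By Lemma 4(c), it suffices to represent the kernel $k$ of each other variable, given its $m$ parents, as a finite sum $\sum_j\psi_j(t)\zeta_j$.

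Put $\beta=\frac12\inf(k/S)\in(0,\frac12]$ and write $k=\beta S+(1-\beta)k^\circ$. Then $k^\circ$ is a kernel with $k^\circ\asymp S$.

**Step 1: The quantile map.** Let $H(t,\cdot)$ be the distribution function of $k^\circ(t,\cdot)$. Let $T(t,\cdot)$ be the increasing map for which $T(t,W)$ has this distribution. Comparing tails gives $\langle T\rangle\asymp\langle y\rangle$. Differentiation gives
$$\partial_yT=\frac{S(y)}{k^\circ(t,T)}\asymp1,\qquad\nabla_tT=-\frac{\nabla_tH}{k^\circ}(t,T).$$

We have $1/k^\circ\in\mathcal E^{\alpha+1}$. Since $\int\nabla_tk^\circ\,dy=0$, integrating from the nearer end of the real line shows that the components of $\nabla_tH$ lie in $\mathcal E^{-\alpha}$. Those of $\nabla_tH/k^\circ$ therefore lie in $\mathcal E^1$. Induction on the order of differentiation, using the expansion in (C), gives $T\in\mathcal D$.

**Step 2: Approximation.** Let $T_\nu$ be the tensor Bernstein polynomial of $T$ in $t$, of degree $\nu$. Bernstein polynomials converge in $C^N$, uniformly on bounded subsets of $C^{N+1}$ [20]. Applying this to the functions $\langle y\rangle^{j-1}\partial_y^jT(\cdot,y)$ shows that $T_\nu\to T$ in $\mathcal E^1$. Positivity of the Bernstein weights gives $\partial_yT_\nu\ge\inf\partial_yT$.

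Let $U_\nu$ and $U$ be the inverses in $y$. The lower bound on the slope gives $|U_\nu-U|\le C\|T_\nu-T\|_0\langle y\rangle$. We also have
$$\partial_yU=\frac1{\partial_yT}(t,U),\qquad\nabla_tU=-\frac{\nabla_tT}{\partial_yT}(t,U),$$
and likewise for $U_\nu$. The same induction gives $U_\nu\to U$ in $\mathcal D$. By (C), the densities $k_\nu=S(U_\nu)\,\partial_yU_\nu$ of $T_\nu(t,W)$ converge to $k^\circ$ in $\mathcal E$.

**Step 3: Exactness.** The functions
$$k_\nu^\sharp=S+\frac{1-\beta}{\beta}\,(k^\circ-k_\nu)$$
are eventually kernels, and they converge to $S$. By Lemma 5 with $\tau(t)=t$, for large $\nu$ the kernel $k_\nu^\sharp$ is the law of a finite sum of regular functions times random coefficients. So is $k_\nu$, because $T_\nu(t,W)$ is a polynomial in $t$.

Finally, $k=\beta k_\nu^\sharp+(1-\beta)k_\nu$. Multiply the two sums by $\iota$ and $1-\iota$, where $\iota$ is an independent Bernoulli$(\beta)$ variable, and add them. The result is a finite sum with conditional density exactly $k$. ∎
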